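\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\len}{\mathit{len}}
\newcommand{\vol}{\mathit{vol}}
\newcommand{\solo}{\mathit{solo}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Price of Timing Anomalies in Online Scheduling of Conditional Parallel DAG Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A DAG job can finish later because some of its subjobs are shorter or skipped. Such timing anomalies undermine probabilistic analyses that start from upper bounds on execution times. Graham showed in 1966 that they inflate the response time of list scheduling on $m$ processors by a factor of up to $2-1/m$. We determine how much of this is unavoidable when preemption and migration are free. On $m\ge2$ identical processors, the least anomaly factor of any online work-conserving scheduler is exactly $2-2/m$, with or without randomization, and processor sharing attains it. Online work conservation is therefore compatible with anomaly freedom on two processors and on no larger number. For schedulers that may idle, we give the exact trade-off between anomalies and slowdown, and an anomaly-free reservation scheduler whose service demand has a closed form. If execution times are known in advance and $m$ is part of the input, the best anomaly factor of polynomial-time work-conserving schedulers equals, up to an arbitrarily small error, the best approximation ratio for preemptive precedence-constrained makespan minimization. Factor one would imply $\mathrm{P}=\mathrm{NP}$.
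\end{abstract}

\section{Introduction}
\label{sec:introduction}

The verification of a real-time system starts from upper bounds on its workload. Soft real-time systems use bounding distributions, and verify quantities such as the probability of $k$ consecutive deadline misses. In both cases, what is shown for the heavy workload has to carry over to the lighter one that actually occurs.

On multiprocessors this step can fail. Parallel applications are commonly modeled as directed acyclic graphs (DAGs) of subjobs, possibly with conditional branches~\cite{Melani}. Graham~\cite{Graham66,Graham69} observed that shortening subjobs can lengthen a list schedule on $m$ processors, and that the worst factor is $2-1/m$. Even an exact response-time distribution for the bounding workload can thus be unsafe.

Ueter, G\"unzel and Chen~\cite{UGC} identify these anomalies as one of the obstacles to analyzing probabilistic conditional DAG tasks. They serve each task by $m$ parallel reservations and charge a job of volume $\vol$ and critical-path length $\len$ the service
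\begin{equation}
\label{eq:source}
\vol+(m-1)\,\len .
\end{equation}
This quantity cannot grow when the job shrinks, which makes their guarantees anomaly-free. However, it charges for $m-1$ idle servers along the whole critical path, even if the job could keep every server busy.

It is natural to ask whether this price has to be paid. Graham's examples use badly chosen lists, and a better scheduler might keep the processors busy and have no anomalies. We show that for $m\ge3$ no online scheduler does both, and we determine the price exactly.

\noindent{\bf Contributions}:
We consider identical processors with free preemption and migration, and anomalies of the response time of a job. An online scheduler knows the graph and may learn each execution time as soon as the subjob is ready.
\begin{itemize}
\item The least anomaly factor of online work-conserving schedulers is exactly $2-2/m$ for every $m\ge2$. More generally, a randomized online scheduler with anomaly factor $\alpha$ that slows down contention-free jobs by a factor of at most $\beta$ has $\alpha\beta\ge2-2/m$. Every point of this curve is attained (Theorem~\ref{thm:main}).

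\item We give an anomaly-free scheduler under which a job consumes exactly $\vol+(m-2)\,\len+\solo$ units of reserved service. Here $\solo\le\len$ is the time during which the job would run a single subjob on unlimited processors (Theorem~\ref{thm:service}). This improves on~\eqref{eq:source} and makes the probabilities of consecutive deadline misses monotone in the workload (Theorem~\ref{thm:misses}). For jobs of given length and maximum parallelism, no deterministic anomaly-free online scheduler meets a deadline with fewer processors in the worst case (Corollary~\ref{cor:optimal}).

\item For deterministic online work-conserving schedulers, a factor of $2-2/\sqrt m$ is unavoidable already on fork-join tasks with two levels of nesting. On general DAGs and for large $m$, a factor close to $2$ is caused by shortening each subjob by at most a fraction $\delta$, for any fixed $\delta>0$ (Theorem~\ref{thm:robust}).

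\item If all execution times are known and $m$ is part of the input, reducing the anomalies of work-conserving schedulers in polynomial time is equivalent to approximating the optimal preemptive makespan. Removing them is impossible unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:offline}).
\end{itemize}
Theorem~\ref{thm:independent} marks the limit of the negative results. In discrete time, a work-conserving scheduler that is given \emph{independent} bounding distributions and unlimited computation can be made safe for those bounds and one deadline.

We are not aware of an earlier lower bound on anomalies that covers all preemptive online work-conserving DAG schedulers.

\section{Related Work}
\label{sec:related-work}

Graham's upper bound of $2-1/m$ applies to every work-conserving scheduler, whereas his lower bounds concern particular lists~\cite{Graham66,Graham69}. Ha and Liu~\cite{HaLiu} showed that preemptive priority scheduling of independent jobs with fixed release times has no anomalies. M\"ohring, Radermacher and Weiss~\cite{MRW} studied monotone and continuous non-preemptive policies for stochastic scheduling. Mok and Poon~\cite{MokPoon} studied anomalies of non-preemptive uniprocessor scheduling.

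For DAGs, Chen et al.~\cite{DGA} list three remedies: keep an offline schedule, reclaim slack cautiously, or use a bound that holds for all list schedules. Restricted dispatching goes back to Manacher~\cite{Manacher}. It has been developed for task-parallel programs~\cite{Lazy}, conditional DAGs~\cite{ChenPeng} and, most recently, heterogeneous platforms~\cite{Zhu}. These methods restrict when a ready subjob may start, so that a run with worst-case execution times bounds all other runs. They may leave processors idle while work is ready.

The third remedy underlies federated scheduling~\cite{Li}, the reservations of~\cite{UGC}, and the enumeration-free probabilistic analysis of Gao et al.~\cite{Gao}. Sharper bounds use several paths of the DAG~\cite{He,PPP}. These works bound the response time from above, while we ask when the response time itself can be monotone.

The optimal competitive ratio for online makespan minimization is $2-1/m$, by Graham's bound and the lower bounds of Shmoys, Wein and Williamson~\cite{SWW} and Epstein~\cite{Epstein}. Agrawal et al.~\cite{Agrawal} give recent lower bounds for non-clairvoyant scheduling of tree-shaped jobs. A bad competitive ratio does not imply an anomaly, since a scheduler may be slow on the heavier input too. The light scenarios in our lower bounds follow the classical adversary of~\cite{SWW,Epstein}. The new step is to place above each of them a heavier scenario on which \emph{every} work-conserving scheduler is fast.

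Running a DAG level by level, as our schedulers do, is also classical~\cite{Brent}. What we add is the monotonicity in Lemma~\ref{lem:solo} and the optimal speed for each level.

Offline, the preemptive makespan problem $P|\mathit{prec},\mathit{pmtn}|C_{\max}$ is NP-hard~\cite{Ullman}. Bazzi and Norouzi-Fard~\cite{Bazzi} rule out approximation ratios below $2$ under a hardness hypothesis on $k$-partite graphs.

\section{Task and Problem Model}
\label{sec:model}

We consider $m\ge2$ identical processors of unit speed. A task is given by a DAG $G=(V,E)$ of subjobs, and $\pre(v)$ is the set of predecessors of $v$. A \emph{scenario} $p\in\mathbb R_{\ge0}^V$ lists the execution times of one job. Its volume is $\vol(p)=\sum_vp_v$, and its length $\len(p)$ is the largest total execution time of a path. We write $q\le p$ if $q_v\le p_v$ for all $v$.

A probabilistic task is a DAG with a distribution over scenarios. A conditional construct whose branches are entered and left only at its endpoints is represented by giving time zero to the branches not taken. In particular, an \emph{optional} subjob has either a fixed execution time or time zero.

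\subsection{Schedulers}

\begin{definition}[Schedule]
A schedule for $p$, released at time $0$, consists of finishing times $f_v$ and measurable rates $r_v(t)\in[0,1]$ with $\sum_vr_v(t)\le m$. Subjob $v$ becomes \emph{ready} at $a_v=\max\{f_u\mid u\in\pre(v)\}$, where $\max\emptyset=0$, and is \emph{pending} during $[a_v,f_v)$. We require that $f_v\ge a_v$, that $r_v$ vanishes outside this interval, and that $\int r_v=p_v$. The response time is $R=\max_vf_v$.

The schedule is \emph{work-conserving} if each subjob finishes as soon as it is ready and has received $p_v$, and the total rate is always the minimum of $m$ and the number of pending subjobs.
\hfill\IEEEQED
\end{definition}

A general schedule may idle and may hold back finished results. Fractional rates stand for time sharing. Between consecutive finishing times, McNaughton's wrap-around rule~\cite{McNaughton} turns them into an ordinary preemptive schedule.

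\begin{definition}[Online Scheduler]
\label{def:online}
A deterministic scheduler assigns a schedule to every DAG and scenario. It is \emph{online} if, whenever $p$ and $q$ differ only on subjobs with $a_v(p)\ge t$, we have
\[
\min\{f_u(p),t\}=\min\{f_u(q),t\}\quad\text{for all }u\in V.
\]
A randomized online scheduler is a distribution over deterministic ones.
\hfill\IEEEQED
\end{definition}

Such a scheduler may be tailored to $G$, may use unlimited computation, and may read $p_v$ at time $a_v$. The online schedulers of Section~\ref{sec:scheduling} use none of these freedoms.

\subsection{Parallelism}

\begin{definition}[Parallelism and Solo Time]
Let $e_v(p)=p_v+\max\{e_u(p)\mid u\in\pre(v)\}$. In the \emph{ideal schedule}, which uses unlimited processors, $v$ runs during $[e_v-p_v,e_v)$. Let $w_p(s)$ be the number of subjobs that it runs at time $s$. The \emph{parallelism} of $p$ is $\max_sw_p(s)$, and $p$ is \emph{contention-free} if this is at most $m$. The \emph{solo time} $\solo(p)$ is the measure of $\{s\mid w_p(s)=1\}$.
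\hfill\IEEEQED
\end{definition}

Note that $w_p(s)\ge1$ exactly on $[0,\len(p))$, and that $\int w_p=\vol(p)$.

\begin{lemma}
\label{lem:free}
Every work-conserving schedule of a contention-free scenario $p$ has response time $\len(p)$.
\end{lemma}

\begin{IEEEproof}
As long as the schedule agrees with the ideal one, at most $m$ subjobs are pending, so all of them run at rate one. By induction over the finishing times, the two schedules coincide.
\end{IEEEproof}

\subsection{Timing Anomalies}

\begin{definition}[Anomaly Factor and Slowdown]
The \emph{anomaly factor} of a scheduler is the least $\alpha\ge1$ such that
\[
\mathbb E\,R(q)\le\alpha\,\mathbb E\,R(p)
\]
for all DAGs and all scenarios $q\le p$. The scheduler is \emph{anomaly-free} if $\alpha=1$. Its \emph{slowdown} is the least $\beta\ge1$ such that $\mathbb E\,R(p)\le\beta\,\len(p)$ for all contention-free $p$. Expectations refer to the scheduler's own randomness, and both numbers may be infinite.
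\hfill\IEEEQED
\end{definition}

By Lemma~\ref{lem:free}, work-conserving schedulers have slowdown one. A deterministic scheduler is anomaly-free exactly if, for every deadline, replacing the scenario distribution by a stochastically larger one never lowers the deadline-miss probability. One direction follows by coupling and the other by considering point masses.

\begin{figure}[tb]
\centering
\begin{tikzpicture}[>=latex,
  job/.style={circle,draw,inner sep=1pt,minimum size=5mm},
  opt/.style={job,dashed}]
\foreach \i/\h in {1/1.6,2/0}{
  \node[opt] (g\i) at (0,\h) {$z_{\i}$};
  \node[job] (a\i) at (1.8,\h+0.38) {};
  \node[job] (b\i) at (1.8,\h-0.38) {};
  \node[opt] (y\i) at (3.6,\h) {$y_{\i}$};
  \draw[->] (g\i)--(a\i); \draw[->] (g\i)--(b\i);
  \draw[->] (a\i)--(y\i); \draw[->] (b\i)--(y\i);
}
\end{tikzpicture}
\caption{A task on which every deterministic online work-conserving scheduler for three processors has an anomaly. All execution times are one, and dashed subjobs are optional.}
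\label{fig:example}
\end{figure}

Figure~\ref{fig:example} shows the mechanism for $m=3$. Suppose that $z_1$ and $z_2$ are skipped. The four middle subjobs need time $4/3$, so one of $y_1,y_2$, say $y_1$, is not ready before that time. If $y_1$ is then executed and $y_2$ is skipped, the response time is at least $7/3$. Executing $z_2$ in addition makes the job contention-free, and its response time drops to $2$.

\section{Scheduling Problem}
\label{sec:scheduling}

We first construct the schedulers that attain our bounds. They work on dedicated processors and on reservations alike.

\subsection{Reservations}

As in~\cite{UGC}, a task may be served by $m$ reservation servers. Let $\sigma(t)\in\{0,\dots,m\}$ be the number of servers available at time $t$. The total rate is then limited by $\sigma(t)$, and $\int\sigma$ is the \emph{service} provided. Dedicated processors are the case $\sigma\equiv m$.

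\begin{definition}[Sharing Scheduler]
Let $g$ be a function on the positive integers with $g(w)\ge\max\{m,w\}$. When $w$ subjobs are pending, the \emph{sharing scheduler} for $g$ runs each at rate $\sigma(t)/g(w)$. Subjobs finish as soon as they are fully served. \emph{Processor sharing} and \emph{throttled sharing} are given by
\[
g_0(w)=\max\{m,w\},\qquad g_*(w)=m-2+\max\{2,w\},
\]
respectively.
\hfill\IEEEQED
\end{definition}

The condition on $g$ keeps each rate at most one and the total rate at most $\sigma(t)$. Sharing schedulers are online, and processor sharing is work-conserving on dedicated processors.

\begin{lemma}
\label{lem:time-change}
Under the sharing scheduler for $g$, a job finishes at the first time at which the service provided to it reaches
$\int_0^{\len(p)}g(w_p(s))\,ds$.
\end{lemma}

\begin{IEEEproof}
All pending subjobs have the same rate. Let $s(t)$ be the integral of this rate up to time $t$. By induction over the finishing times, every subjob has at time $t$ the progress that it has at time $s(t)$ in the ideal schedule. Hence $\sigma(t)\,dt=g(w_p(s))\,ds$, and the job finishes when $s$ reaches $\len(p)$.
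\end{IEEEproof}

\subsection{Monotone Service Demand}

Length and volume are clearly monotone in the scenario. Solo time is not, but it never falls faster than the volume rises. The reason is that a subjob that runs alone cuts the ideal schedule into two independent parts.

\begin{lemma}
\label{lem:solo}
The function $\vol(p)+\solo(p)$ is nondecreasing in every coordinate of $p$.
\end{lemma}

\begin{IEEEproof}
The function is continuous, because all $e_u$ are. It therefore suffices to fix $p$ and $v$, to let $p'$ arise by adding $\delta$ to $p_v$, and to show that $\solo(p')\ge\solo(p)-\delta$ for all sufficiently small $\delta>0$.

Each $e_u$ grows by an amount in $[0,\delta]$, and $w_{p'}=w_p$ on $[0,e_v(p))$. If $w_p(s)\ne1$ for all $s\ge e_v(p)$, we are done. Otherwise let $s_0$ be the first time $s\ge e_v(p)$ with $w_p(s)=1$, and let $u$ be the subjob running then. Since $e_v(p)\le s_0<e_u(p)$, the subjob $v$ is neither $u$ nor a descendant of $u$.

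A subjob that is unfinished at $s_0$ is running or has a running ancestor. Thus, under $p$, all subjobs other than $u$ and its descendants have finished by $s_0$, and $u$ runs alone during $[s_0,e_u(p))$. Let $\delta<e_u(p)-s_0$. Under $p'$ the same subjobs have finished by $s_0+\delta$. So $u$ runs alone during $[s_0+\delta,e_u(p'))$, an interval that is shorter by at most $\delta$.

When $u$ finishes, only its descendants remain in either scenario. None of them has started, and their execution times agree. Hence $w_{p'}$ after $e_u(p')$ is a translate of $w_p$ after $e_u(p)$. The scenario $p$ has no solo time in $[e_v(p),s_0)$, so adding up the three parts proves the claim.
\end{IEEEproof}

\begin{theorem}[Service Demand]
\label{thm:service}
Under throttled sharing and any supply $\sigma$, a job with scenario $p$ finishes exactly when it has been provided the service
\begin{equation}
\label{eq:W}
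W(p)=\vol(p)+(m-2)\,\len(p)+\solo(p).
\end{equation}
The function $W$ is nondecreasing in $p$, so throttled sharing is anomaly-free.
\end{theorem}

\begin{IEEEproof}
We have $\int_0^{\len(p)}\max\{2,w_p(s)\}\,ds=\vol(p)+\solo(p)$. Lemma~\ref{lem:time-change} gives~\eqref{eq:W}, and Lemma~\ref{lem:solo} gives monotonicity, as $m\ge2$.
\end{IEEEproof}

The demand~\eqref{eq:W} is smaller than~\eqref{eq:source} by $\len-\solo$. It is also the actual demand, where~\eqref{eq:source} is an upper bound.

\subsection{Deadline Misses}

We now use the job-level rules of~\cite{UGC}. Jobs are released at times $t_1,t_2,\dots$ that are at least the relative deadline $D$ apart. They are served one at a time in order of release, and job $j$ is aborted at $t_j+D+\rho$, where $\rho\ge0$ is the tardiness bound.

\begin{theorem}[Consecutive Deadline Misses]
\label{thm:misses}
Fix the releases and the supply, and use throttled sharing.
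\begin{enumerate}
\item[(a)] If each job's scenario is replaced by a smaller one, no job that met its deadline now misses it. Hence the probability that any given $k$ jobs all miss is monotone under stochastic domination of the scenario sequence.
\item[(b)] Suppose that each interval $[t_j,t_j+D]$ provides service at least $B$, and that the scenarios are independent and identically distributed. Then the first $k$ jobs all miss with probability at most
\[
\mathbb P(W>B)\cdot\mathbb P(W>B-m\rho)^{k-1}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $W_j$ be the demand of job $j$. The job starts at $b_j=\max\{t_j,d_{j-1}\}$ and departs at $d_j=\min\{F_j,t_j+D+\rho\}$. Here $d_0=t_1$, and $F_j$ is the first $t\ge b_j$ with $\int_{b_j}^t\sigma\ge W_j$. It misses its deadline if and only if $F_j>t_j+D$. By induction, $F_j$ is nondecreasing in $W_1,\dots,W_j$, which with Theorem~\ref{thm:service} gives (a).

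For (b), the first job misses only if $W_1>B$. Every later job has $b_j\le t_j+\rho$ and so loses at most $m\rho$ of its service. It therefore misses only if $W_j>B-m\rho$. These events are independent.
\end{IEEEproof}

Part (b) is the product bound of~\cite{UGC} with the smaller demand $W$.

\section{Anomaly Analysis and Optimization}
\label{sec:analysis}

From now on the $m$ processors are dedicated. We show that the schedulers above are optimal, and then examine which assumptions this needs.

\subsection{Analysis of Online Schedulers}

The construction hides one long subjob behind an unknown subset of many short ones. In the heavier scenario, an additional chain releases the short subjobs in the right order and at the right pace. This chain takes up one processor, which accounts for the difference between $2-1/m$ and $2-2/m$.

\begin{theorem}[Lower Bound]
\label{thm:lower}
For every integer $w\ge3$ and every $\eps\in(0,1)$, there are a DAG and a random pair of scenarios $Q\le P$ with the following properties.
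\begin{enumerate}
\item[(a)] Always $\len(P)\le1+\eps$ and $w_P\le w$, with $w_P=w$ on $[\eps,1)$.
\item[(b)] For every $m$ and every randomized online scheduler, which may depend on the distribution of $Q$,
\[
\mathbb P\Big(R(Q)\ge1+(1-\eps)\frac{w-2}{m}\Big)\ge1-\eps .
\]
\end{enumerate}
For fixed $\eps$, the size of the DAG is polynomial in $w$.
\end{theorem}

\begin{IEEEproof}
Choose integers $k$ with $(1-\eps)^k\le\eps$ and $b\ge(k+1)/\eps$. The DAG contains $N=(w-2)b$ \emph{probes}, each with execution time $1/b$. For every set $S$ of $k$ probes, it also contains:
\begin{itemize}
\item an optional \emph{tail} $y_S$ with execution time $1$, whose predecessors are the probes in $S$;
\item a \emph{clock}, which is a chain $c_{S,1},\dots,c_{S,b}$ of optional subjobs with execution time $1/b$ each.
\end{itemize}
For each $S$, list the probes with those of $S$ first, and cut the list into $b$ groups of size $w-2$. Add an edge from $c_{S,h}$ to every probe of the $h$-th group. The graph is acyclic and has $N+\binom Nk(b+1)$ subjobs.

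Let $q^0$ be the scenario that executes only the probes. The scenario $q^S$ also executes $y_S$, and $p^S$ executes in addition the clock of $S$. Draw $S$ uniformly, and put $Q=q^S$ and $P=p^S$.

(a) In the ideal schedule of $p^S$, all other clocks finish at time $0$. The clock of $S$ runs during $[0,1)$, and its $h$-th group runs during $[h/b,(h+1)/b)$. The set $S$ lies within the first $k$ groups, so $y_S$ starts by time $(k+1)/b\le\eps$. At any time, at most one clock subjob, one group and one tail are running, and all three are running during $[\eps,1)$. Everything finishes by $1+\eps$.

(b) It suffices to treat a deterministic scheduler. Put $t=(1-\eps)(w-2)/m$. Under $q^0$, at most $mtb=(1-\eps)N$ probes finish by time $t$. All probes of $S$ are among them with probability at most $(1-\eps)^k\le\eps$. In the remaining case $a_{y_S}(q^0)\ge t$. The scenarios $q^0$ and $q^S$ differ only in $y_S$, so Definition~\ref{def:online} gives $a_{y_S}(q^S)\ge t$. Hence $R(q^S)\ge t+1$.
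\end{IEEEproof}

Take $w=m\ge3$, a small $\eps$, and a deadline $D$ with $1+\eps<D<1+(1-\eps)(m-2)/m$. Under any online work-conserving scheduler, a task with scenarios distributed as $P$ never misses a deadline. The lighter task with independent copies of $Q$ misses its first $k$ deadlines with probability at least $(1-\eps)^k$, for every $k$, since (b) applies to each job conditionally on the past.

\subsection{Optimization of the Anomaly Factor}

\begin{theorem}[Exact Trade-Off]
\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] Every randomized online scheduler with anomaly factor $\alpha$ and slowdown $\beta$ satisfies $\alpha\beta\ge2-2/m$.
\item[(b)] For every $\beta\in[1,2-2/m]$, the sharing scheduler for $g=\min\{g_*,\beta g_0\}$ has slowdown $\beta$ and anomaly factor $(2-2/m)/\beta$.
\end{enumerate}
In particular, the least anomaly factor of online work-conserving schedulers is $2-2/m$, and processor sharing attains it.
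\end{theorem}

\begin{IEEEproof}
(a) The case $m=2$ is trivial. Otherwise apply Theorem~\ref{thm:lower} with $w=m$. Then $P$ is contention-free, and
\begin{align*}
(1-\eps)\Big(1+(1-\eps)\frac{m-2}{m}\Big)&\le\mathbb E\,R(Q)\\
&\le\alpha\,\mathbb E\,R(P)\le\alpha\beta(1+\eps).
\end{align*}
Let $\eps$ tend to $0$.

(b) We first check that
\begin{equation}
\label{eq:sandwich}
g_0\le g_*\le(2-2/m)\,g_0 .
\end{equation}
For $w\le m$ we have $m\le g_*(w)\le2m-2$. For $w\ge m$ we have $w\le g_*(w)=w+(m-2)\le w+(m-2)w/m$. This proves~\eqref{eq:sandwich}.

Put $\alpha=(2-2/m)/\beta\ge1$. By~\eqref{eq:sandwich}, $g_0\le g\le g_*\le\alpha g$. For $q\le p$, Lemma~\ref{lem:time-change} and Theorem~\ref{thm:service} now give
\[
R(q)\le W(q)/m\le W(p)/m\le\alpha R(p).
\]
For $w\le m$ we have $g(w)\le\beta m$, so the slowdown is at most $\beta$. By (a), neither bound can be strict. The choice $\beta=1$ gives $g=g_0$, and the last statement follows from Lemma~\ref{lem:free}.
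\end{IEEEproof}

On two processors, processor sharing is thus both work-conserving and anomaly-free on every DAG, with response time $(\vol+\solo)/2$. For larger $m$, the next result shows that the idling of throttled sharing cannot be reduced.

\begin{cor}
\label{cor:optimal}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] Let $w\ge3$ be an integer and $D>1$. A deterministic anomaly-free online scheduler that meets the deadline $D$ in every scenario of length at most $1$ and parallelism at most $w$ exists if and only if
\[
m\ge\frac{w-2}{D-1}.
\]
\item[(b)] Every anomaly-free sharing scheduler has $g\ge g_*$. It is therefore no faster than throttled sharing on any scenario.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
(a) On these scenarios, throttled sharing has $R\le g_*(w)/m=1+(w-2)/m$. Conversely, apply Theorem~\ref{thm:lower} with all times divided by $1+\eps$. For some outcome of $(Q,P)$,
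\[
D\ge R(P)\ge R(Q)\ge\frac{1+(1-\eps)(w-2)/m}{1+\eps}.
\]
Let $\eps$ tend to $0$.

(b) For $w\le2$ we have $g(w)\ge m=g_*(w)$. For $w\ge3$, Theorem~\ref{thm:lower} and Lemma~\ref{lem:time-change} give an outcome with
\[
m+(1-\eps)(w-2)\le mR(P)\le g(w)+2\eps\max_{i\le w}g(i).
\]
Again let $\eps$ tend to $0$.
\end{IEEEproof}

For such jobs, the demand~\eqref{eq:source} leads to the federated allocation $m\ge(w-1)/(D-1)$~\cite{Li}. Almost all of this allocation is therefore forced by anomaly freedom. The cost can be large: for $w=3$ and $D=1.01$, work conservation needs three processors and anomaly freedom needs one hundred.

\subsection{Fork-Join Tasks and Small Perturbations}

The graph of Theorem~\ref{thm:lower} is not series-parallel, and its two scenarios differ by whole subjobs. Neither feature is essential for large $m$.

\begin{theorem}[Restricted Anomalies]
\label{thm:robust}
The following holds for every deterministic online work-conserving scheduler.
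\begin{enumerate}
\item[(a)] Let $2\le N\le m$. On a fixed fork-join DAG with two levels of nested parallelism, there are scenarios $q\le p$ with
\[
\frac{R(q)}{R(p)}\ge2-\frac1N-\frac{N-1}{m}.
\]
This exceeds $1$ for $N=2$ and $m\ge3$, and it is at least $2-2/\sqrt m$ for $N=\lceil\sqrt m\rceil$.
\item[(b)] Let $\delta,\eps\in(0,1)$ and $m\ge C/(\delta\eps^3)$, where $C$ is an absolute constant. On a fixed DAG there are scenarios with $(1-\delta)p\le q\le p$ and $R(q)\ge(2-\eps)R(p)>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A \emph{stage} consists of $N$ parallel branches. Each branch is a \emph{gate}, followed by a \emph{burst} of $b$ parallel unit subjobs, followed by a \emph{tail}. Figure~\ref{fig:example} shows $N=b=2$.

(a) Take one stage with $b=m-N+1$, and set all gates and tails to zero. The bursts have volume $Nb$, so some tail is not ready before $Nb/m$. Let $q$ give this tail the execution time $N-1$. By Definition~\ref{def:online}, $R(q)\ge Nb/m+N-1$.

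Let $p$ in addition give the gates of the other branches the times $1,\dots,N-1$. During $[h,h+1)$, for $0\le h<N$, the ideal schedule runs one burst, $N-1-h$ gates and, if $h\ge1$, the tail. These are at most $m$ subjobs, so $R(p)=N$ by Lemma~\ref{lem:free}. Dividing gives the bound.

(b) Let $N=\lceil3/\eps\rceil$ and $K=\lceil3/(\delta\eps)\rceil$. For a suitable $C$ we have $m\ge3(KN+1)/\eps$. Take $K$ stages with $b=m-KN-1$, all of whose gates are sources. An initial subjob with execution time $T=N/\delta$ precedes all bursts of stage $1$. Every tail of stage $\ell$ precedes all bursts of stage $\ell+1$.

In $q$, the gates of stage $\ell$ have execution time $T+(\ell-1)N$. The tails start out as zero and are fixed stage by stage. Put
\[
\theta_\ell=T+(\ell-1)(Nb/m+N-1).
\]
Suppose that in the current scenario no burst of stage $\ell$ is ready before $\theta_\ell$, as is true for $\ell=1$. Then some tail of this stage is not ready before $\theta_\ell+Nb/m$. Give it the execution time $N-1$. By Definition~\ref{def:online}, it now finishes no earlier than $\theta_{\ell+1}$, and the induction continues. In the end $R(q)\ge\theta_{K+1}$.

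To obtain $p$, lengthen in each stage the gates of the other $N-1$ branches by $1,\dots,N-1$. Each increase is at most $\delta T$, so $q\ge(1-\delta)p$. In the ideal schedule of $p$, the bursts and the tail of stage $\ell$ run as in (a), shifted to start at $T+(\ell-1)N$. At most $KN+b+1=m$ subjobs run at once, so $R(p)=T+KN$. Therefore
\[
\frac{R(q)}{R(p)}\ge1+\frac{b/m-1/N}{1+1/(\delta K)}\ge1+\frac{1-2\eps/3}{1+\eps/3}\ge2-\eps .
\]
\end{IEEEproof}

In (a), each gate can be written as a chain of $N-1$ optional unit subjobs. All scenarios used are then realizations of one conditional task with independent branch decisions.

Two levels of nesting are necessary. In a parallel section that consists only of chains, $w_p(s)$ counts the chains longer than $s$ and is monotone in $p$. By Lemma~\ref{lem:time-change}, processor sharing is anomaly-free on any sequence of such sections.

\subsection{Known Execution Times}

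A scheduler that knows the whole scenario could follow an optimal schedule, whose response time $\OPT(p)$ is monotone in $p$. One might hope to get monotonicity more cheaply than optimality. For work-conserving schedulers this is not possible.

In this subsection, the input consists of $G$, a rational scenario and $m\le|V|$. Algorithms are deterministic and output piecewise constant rates.

\begin{theorem}[Equivalence to Approximation]
\label{thm:offline}
Let $\alpha\ge1$.
\begin{enumerate}
\item[(a)] If a polynomial-time work-conserving scheduler has anomaly factor at most $\alpha$ for all $m$, then $P|\mathit{prec},\mathit{pmtn}|C_{\max}$ can be approximated within $\alpha(1+\delta)^2$, for any $\delta\in(0,1)$, in time polynomial in the input size and $1/\delta$.
\item[(b)] A polynomial-time $\alpha$-approximation for this problem yields a polynomial-time work-conserving scheduler with anomaly factor at most $\alpha$.
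\item[(c)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time work-conserving scheduler is anomaly-free for all $m$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Let $(G,p,m)$ have $n$ subjobs. After taking the transitive closure, we may delete those with execution time zero. Put $J=n(n+1)$, $c=\lceil J/\delta\rceil$ and $K=\lceil nc/\delta\rceil$. Cut each subjob $v$ into a chain of $c$ \emph{pieces} of length $p_v/c$.

We claim that the pieces have a non-preemptive schedule on $m$ processors, with rational start times $s_z$, of length at most $(1+\delta)\OPT$. For a fixed order of finishing times the makespan problem is a linear program, so a rational optimal schedule exists. Apply McNaughton's rule between its consecutive finishing times. This gives at most $J$ intervals, in each of which a fixed set of at most $m$ subjobs runs. Assign each piece to the interval in which it is completed. The pieces of $v$ assigned to an interval $I$ have total length at most $|I|+p_v/c\le|I|+\OPT/c$. Lengthening every interval by $\OPT/c$ lets them run back to back, which proves the claim.

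Build a DAG $G'$ by replacing each piece $z$ with $K$ parallel copies. Each copy succeeds all copies of the predecessors of $z$, as well as a new source, the \emph{gate} of $z$. Use $m'=Km+nc\le(1+\delta)Km$ processors. Let $q'$ give all gates time zero, and let $p'$ give the gate of $z$ the time $s_z$.

In the ideal schedule of $p'$, the copies of $z$ start at $s_z$. At most $Km$ copies and $nc$ gates run at once. Lemma~\ref{lem:free} gives $R(p')\le(1+\delta)\OPT$, and hence $R(q')\le\alpha(1+\delta)\OPT$.

The algorithm runs the scheduler on $q'$ only, so it never needs the $s_z$. It gives $v$ the total rate of all copies of its pieces, divided by $K$. This rate is at most one, since only one piece of $v$ has pending copies at a time. Precedence constraints are respected, $v$ receives $p_v$, and the rates sum to at most $(1+\delta)m$. Stretching time by $1+\delta$ and applying McNaughton's rule gives the required schedule.

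(b) Compute the approximate preemptive schedule. At any time, run every pending subjob that it runs, and fill the remaining processors with other pending subjobs. Revise this choice only at its breakpoints and at completions. The result is work-conserving and is computed in polynomial time. By induction in topological order, no subjob finishes later than before. For $q\le p$ we get
\[
R(q)\le\alpha\,\OPT(q)\le\alpha\,\OPT(p)\le\alpha R(p).
\]

(c) By (a), it suffices to show NP-hardness with an inverse polynomial gap. We use the clique reduction of Lenstra and Rinnooy Kan~\cite{LRK} and check that such a gap survives preemption.

Let a graph have $\nu\ge k\ge4$ vertices and $\mu\ge\binom k2$ edges, and put $m=\nu+\mu+1$. Create a unit subjob for each vertex and for each edge, with each edge succeeding its endpoints. Add sets $X,Y,Z$ of unit subjobs of sizes
\[
m-k,\qquad m-\tbinom k2-(\nu-k),\qquad m-\mu+\tbinom k2,
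\]
where all of $X$ precedes all of $Y$, and all of $Y$ precedes all of $Z$. The three sets are nonempty, and the total volume is $3m$. If there is a $k$-clique, the makespan is $3$: run $X$ with the clique's vertices, then $Y$ with its edges and the other vertices, and then the rest.

Suppose there is no $k$-clique, and consider a schedule of length $3+\gamma$ with $\gamma<\tau:=1/(2m)$. The set $X$ finishes by time $1+\gamma$. By time $1+\tau$ the vertices have thus received at most $k+\frac12$ units of work, so at most $k$ of them have finished. Any $j\le k$ vertices span at most $j+\binom k2-k-1$ edges, because $k\ge4$ and there is no $k$-clique. No subjob of $Z$ is ready before time $2$. During $(1+\gamma,1+\tau)$, the number of pending subjobs is therefore at most
\[
|Y|+\nu+\tbinom k2-k-1=m-1 .
\]
The total idle capacity is $m\gamma$, so $m\gamma\ge\tau-\gamma$. Hence every schedule has length at least $3+\frac1{2m(m+1)}$.
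\end{IEEEproof}

Any hardness of approximation for this problem thus carries over to anomalies. Under the hypothesis of~\cite{Bazzi}, no polynomial-time work-conserving scheduler has anomaly factor at most $2-\eps$ for all $m$, even with full knowledge of the scenario.

\subsection{Known Independent Bounds}

The execution times in Theorem~\ref{thm:lower} are correlated. For each scheduler, averaging gives a fixed bad pair of scenarios, so independence does not help a scheduler that is not told the distributions. It does help a scheduler that is told them, as a standard monotonicity argument from dynamic programming shows.

\begin{theorem}[Safety for One Independent Bound]
\label{thm:independent}
Let an integer deadline $D$ and finitely supported distributions $\pi_v$ on the nonnegative integers be given. Consider schedulers that learn $p_v$ when $v$ becomes ready and that assign processors for unit time slots. One of them is work-conserving and has both of the following properties.
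\begin{enumerate}
\item[(a)] It minimizes the deadline-miss probability when the $p_v$ are independent with distributions $\pi_v$.
\item[(b)] Its deadline-miss probability does not increase when each $\pi_v$ is replaced by a stochastically smaller distribution on the nonnegative integers, still independently.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A state consists of the time and the remaining execution times of the subjobs disclosed so far. If an undisclosed subjob is ready, a \emph{disclosure step} draws its execution time. Otherwise a \emph{service step} decrements at most $m$ positive entries and advances the time. Let $\Phi$ be the optimal probability, under $\pi$, of finishing by $D$ from a given state.

The value $\Phi$ is nonincreasing in every remaining execution time. Indeed, from a state with a smaller entry one can imitate an optimal policy for the larger entry. One idles when that policy serves a subjob that has already finished, and ignores early disclosures until the imitation reaches them. By independence, they then still have the right distribution.

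An optimal service step can hence be enlarged until it is work-conserving. Choosing such a step in every state gives (a).

For (b), let $\Phi'$ be the success probability of this policy under the smaller distributions. We show $\Phi'\ge\Phi$ by backward induction. A service step preserves the inequality. At a disclosure step, $\Phi$ is nonincreasing in the disclosed value, so its mean under the smaller distribution is at least its mean under $\pi_v$.
\end{IEEEproof}

This scheduler is computed over an exponential state space. It is safe only relative to the given bounds and deadline, and it need not be anomaly-free.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Timing anomalies are not a defect of list scheduling alone. On three or more identical processors every online work-conserving DAG scheduler has them, and preemption, randomization and unlimited computation lower Graham's factor only from $2-1/m$ to $2-2/m$. Removing them requires idling. Throttled sharing idles no more than necessary in the worst case, and its exact demand shows that the term $(m-1)\,\len$ of~\cite{UGC} is close to the real cost of anomaly freedom.

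We have not determined the exact factor for fork-join tasks, for non-preemptive schedulers, or for processors of different speeds. It also remains open whether a work-conserving scheduler with property (b) of Theorem~\ref{thm:independent} can run in polynomial time.

\end{document}
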